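# Optimal Feature Manipulation Attacks Are Intractable Beyond Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**—An adversary with limited energy wants to remove a feature from a learned linear model or to reverse its sign. For least squares, Li, Lai and Cui found the best poisoning point in closed form. We prove that least squares is exceptional. For every other convex regression loss of power growth, for the Lasso, and for regularized logistic regression and support vector machines, the least energy of a successful poisoning point is NP-hard to approximate within any constant factor. The same holds for rank-one and unrestricted modifications of the feature matrix, where the regression loss needs no growth assumption. We then determine what an efficient adversary can achieve. For logistic regression with condition number $\kappa$, an attack on the targeted feature alone is within a factor $\sqrt{\kappa+3}$ of optimal, and a factor $c\sqrt\kappa$ is NP-hard. Matching bounds of order $\sqrt\kappa$ also hold for modifications of the feature matrix, for every smooth non-quadratic loss with a ridge penalty, when the residual is not negligible.

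**Index Terms**—Poisoning attack, adversarial robustness, M-estimator, Lasso, bi-level optimization, hardness of approximation.

## I. Introduction

The coefficients of a linear model are read as statements about the data: which variables matter, and in which direction. An adversary who tampers with the training set can change these statements. The least energy needed to do so is both the cost of the best attack and the exact robustness radius of the conclusion. Finding it is a bi-level optimization problem whose lower level is the training procedure.

Li, Lai and Cui [1] solved this problem in closed form when one point is inserted and the model is fitted by least squares or ridge regression. For rank-one modifications of the feature matrix they gave an algorithm whose limit points are critical points. Their analysis rests on a hidden convex structure. Practitioners also use the Lasso, Huber and quantile regression, logistic regression and support vector machines. All of these have convex training problems, so one may hope that some of them share this structure. This paper shows that none of them can be attacked optimally in polynomial time unless P = NP.

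We first study one inserted point and prove a dichotomy (Theorem 1). Among convex losses of power growth, with optional $\ell_1$ and ridge penalties, least squares is solvable in polynomial time. For every other learner, the optimal energy is NP-hard to approximate within any constant factor. This rules out both near-optimal attacks and near-tight robustness certificates.

We next find the best approximation ratio up to a constant (Theorem 2). For smooth Lipschitz classification losses it is $\Theta(\sqrt\kappa)$, where $\kappa$ is the condition number of the training problem. It is attained by fitting the model once without the targeted feature and inserting a point supported on that feature.

Finally, we study modifications of the feature matrix (Theorems 3 and 4). It is NP-hard to distinguish datasets broken by a rank-one modification from datasets that withstand all modifications, of any rank, whose norm is larger by a given constant factor. For smooth losses with a ridge penalty and a non-negligible residual, the best ratio is again $\Theta(\sqrt\kappa)$, and it is attained by changing one column.

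All the hardness results come from one reduction. The third difference of $\ell'$ vanishes identically only if the convex loss $\ell$ is quadratic. Otherwise it is a nonzero function of three steps that is odd in each of them. Such a function can test a parity equation in three variables, and Håstad's theorem [2] then applies whatever its shape.

Earlier attacks on support vector machines, logistic regression and the Lasso use local search [3]–[7]. Recent global methods use branch and bound [8] or mixed-integer programming [9]. The usual justification, given also in [1], is that bi-level programs are NP-hard in general. This says nothing about a particular learner, as the closed form in [1] shows. The closest lower bounds that we know concern flipping labels against an unspecified linear classifier [10] and deleting samples in least squares [11]. We know of none for energy-bounded attacks on a fixed convex learner. Our approximation algorithm follows the idea of choosing a target model and enforcing its optimality conditions [12], [13]. The new part is its guarantee against all successful attacks, whatever model they induce. Extracting a product from a non-polynomial function by smoothing and differencing is familiar from the theory of neural networks [14].

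Section II treats insertion and Section III treats modification. Section IV gives examples and Section V concludes. The reduction is in the appendices.

## II. Attacking by inserting one data point

### A. Problem formulation

The input is a rational dataset $X=[x_1,\dots,x_n]^\top\in\mathbb R^{n\times m}$, $y\in\mathbb R^n$. The model minimizes

$$L(\beta)=\sum_{i=1}^n\ell(x_i^\top\beta-y_i)+\lambda_1\|\beta\|_1+\frac{\lambda_2}{2}\|\beta\|^2. \tag{1}$$

Here $\|\cdot\|$ is the Euclidean norm of a vector and the spectral norm of a matrix. A *learner* is a fixed triple $(\ell,\lambda_1,\lambda_2)$, with $\ell:\mathbb R\to[0,\infty)$ convex and $\lambda_1,\lambda_2\ge0$ rational, of one of two kinds.

- **Regression.** Here $\ell(0)=0$ and $\ell\not\equiv0$. A quadratic loss is normalized to $z^2/2$. The learner is *least squares* if $\ell$ is quadratic and $\lambda_1=0$; this includes ridge regression. The loss has *power growth* if $\ell(z)+\ell(-z)=\Theta(z^p)$ as $z\to\infty$ for some rational $p\ge1$.
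- **Classification.** Labels are $\pm1$ and a sample has loss $\ell(y_ix_i^\top\beta)$. The loss is nonincreasing, $G$-Lipschitz, and differentiable at $0$ with $a:=-\ell'(0)>0$. Also $\lambda_1=0<\lambda_2$. We absorb each label into its feature vector, which changes neither the norm nor the rank of an attack. Then (1) applies with all responses, including those of inserted points, equal to $0$.

The target is the first coefficient. An attack *succeeds* if the poisoned objective has a minimizer with $\beta_1\le0$. Since $\beta_1$ is the prediction at the input $e_1$, this is also a targeted attack on one test point. Define

$$\eta_{\rm ins}=\inf\{\|(x_0,y_0)\|:\ \text{inserting }(x_0,y_0)\text{ succeeds}\}.$$

We say that $\eta_{\rm ins}$ is *NP-hard to approximate within* $\rho>1$ if, given the data and $\eta>0$, it is NP-hard to distinguish $\eta_{\rm ins}\le\eta$ from $\eta_{\rm ins}\ge\rho\eta$.

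We write $\psi=\partial\ell$, applied entrywise to vectors, and $H=\{\beta:\beta_1=0\}$. The vector $v_-$ is $v$ with its first entry set to zero. For $\zeta\in\mathbb R^n$, $L_\zeta$ is (1) with $\zeta_i$ added to the argument of the $i$th loss. The letters $c,C$ denote positive constants that depend only on the learner and may change from line to line. Each reduction stores finitely many rational constants and never evaluates $\ell$.

### B. A dichotomy

**Theorem 1.** *Fix a classification learner, or a regression learner of power growth.*

*(a) If the learner is least squares and $X^\top X+\lambda_2I$ is invertible, then $\eta_{\rm ins}\le\eta$ can be decided in polynomial time.*

*(b) For every other learner and every $\rho>1$, $\eta_{\rm ins}$ is NP-hard to approximate within $\rho$.*

Part (a) is due to [1, Section II-B]. With $K=(X^\top X+\lambda_2I)^{-1}$, $\bar\beta=KX^\top y$, $k=Ke_1$ and $Q=(I+\eta^2K)^{-1}$, the least first coefficient attainable with budget $\eta$ is

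$$\bar\beta_1-\frac{\eta^2}{2}\Big(k^\top Q\bar\beta+\sqrt{k^\top Qk\,(1+\bar\beta^\top Q\bar\beta)}\Big).$$

Its sign can be found by rational arithmetic. To prove (b), we begin with a criterion for success.

**Lemma 1.** *Let $J$ be a finite convex function on $\mathbb R^m$.*

*(i) If $J$ is coercive and $se_1\in\partial J(\beta)$ for some $\beta\in H$ and $s\ge0$, then $J$ has a minimizer with nonpositive first entry.*

*(ii) If $J$ has such a minimizer and $\beta$ minimizes $J$ on $H$, then $se_1\in\partial J(\beta)$ for some $s\ge0$.*

*Proof.* The subgradient condition says that $\beta$ minimizes $J$ on the half-space $\{\beta_1\ge0\}$. In (i) a global minimizer exists, and if it lies in this half-space then $\beta$ is one too. In (ii), the segment from any point of the half-space to the global minimizer meets $H$ at a point where $J$ is no larger. ∎

An attack adds a vector to the subgradient of $L$. The next proposition, proved in Appendix B, says that it is hard to tell how long this vector must be.

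**Proposition 1.** *Fix a learner other than least squares. For every sufficiently large integer $M$, a polynomial-time algorithm maps a 3-CNF formula to a dataset with coercive $L$ and to positive rationals $f,F,B,\tau$ with $F\ge cMf$, such that the following hold.*

- *(Y) If the formula is satisfiable, there are $\beta\in H$ and $v\in\partial L(\beta)$ with $\|\beta\|\le B$, $v_1>0$ and $\|v_-\|\le f$. For classification, also $v^\top\beta\le0$.*
- *(N) If it is unsatisfiable, then for all $\beta\in H$ with $\|\beta\|\le B$, all $\|\zeta\|_\infty\le\tau$ and all $v\in\partial L_\zeta(\beta)$,*

$$\|\beta\|=B\ \Rightarrow\ v^\top\beta>FB, \tag{N1}$$

$$\|v_-\|\le F\ \Rightarrow\ v_1<-F. \tag{N2}$$

- *(P) The numbers $F$, $B$, $1/\tau$, $L(0)$ and the values of $|\psi|$ on the intervals $[-y_i-1,-y_i+1]$ are polynomially bounded, and $f$ exceeds any prescribed constant.*

*If $\lambda_2>0$, we can ensure $\|X\|\le CM$ and, for classification, $\|x_i\|\le1$ for all $i$. For regression, we can instead ensure $B\le1/4$.*

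**Lemma 2.** *Assume (N1) and (N2). Suppose that at every $\beta\in H$ with $\|\beta\|\le B$, each subgradient $\hat v$ of the poisoned objective either satisfies $\hat v^\top\beta>0$ or lies within distance $F$ of $\partial L_\zeta(\beta)$ for some $\|\zeta\|_\infty\le\tau$. Then the attack fails.*

*Proof.* Let $\beta$ minimize the poisoned objective on $H\cap\{\|\beta\|\le B\}$. Some subgradient there has $\hat v^\top\beta\le0$, so (N1) forces $\|\beta\|<B$. Hence $\beta$ is a minimizer on $H$. If the attack succeeded, Lemma 1 would give a subgradient $\hat v=se_1$ with $s\ge0$. Since $\hat v^\top\beta=0$, some $v\in\partial L_\zeta(\beta)$ would have $\|v_-\|\le F$ and $v_1\ge-F$. This contradicts (N2). ∎

We also use the following fact. The graph of $\psi$ over an interval is connected, so for any numbers $z,t$ and any interval $I$,

$$\{su:\ s\in I,\ u\in\psi(z+st)\}\ \text{ is an interval.} \tag{2}$$

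*Proof of Theorem 1(b).* Consider classification first, and set $\eta=f/a$, rounding $a$ down to a fixed positive rational if necessary. In case (Y) insert $x_0=sv_-$. Since $v^\top\beta\le0$, every $u_0\in\psi(sv^\top\beta)$ with $s\ge0$ satisfies $u_0\le-a$. By (2), there are $s\in[0,1/a]$ and such a $u_0$ with $su_0=-1$. The poisoned objective then has the subgradient $v+u_0x_0=v_1e_1$ at $\beta$. The attack succeeds by Lemma 1, and $\|x_0\|\le\eta$.

In case (N), an inserted point changes each subgradient by at most $G\|x_0\|$. By Lemma 2 it fails if $\|x_0\|\le F/G$. The ratio of the two budgets is at least $cM$.

For regression take $B\le1/4$. By convexity and power growth, for large $z$ we have $|\psi|\le Cz^{p-1}$ on $[-z,z]$, and $|\psi|\ge cz^{p-1}$ at one of the points $\pm z$. Let $\eta$ be the least power of two with $\eta^p\ge C_1f$, where $C_1$ is a large constant. By (P), $\eta$ is large enough for these estimates to apply.

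In case (Y), choose $z_0=\pm\eta/2$ and $u_0\in\psi(z_0)$ with $|u_0|\ge c\eta^{p-1}$, and insert

$$x_0=-v_-/u_0,\qquad y_0=x_0^\top\beta-z_0.$$

Then $\|x_0\|\le\eta/4$ and $|y_0|\le9\eta/16$, so the point has norm at most $\eta$. Again $v_1e_1$ is a subgradient at $\beta$, and the attack succeeds.

In case (N), a point of norm at most $\rho\eta$ has $|x_0^\top\beta-y_0|\le2\rho\eta$ whenever $\|\beta\|\le B$. It therefore changes each subgradient by at most $C(\rho\eta)^p\le C\rho^pf$. This is at most $F$ for large $M$, and Lemma 2 applies. ∎

Because $v_1>0$ in (Y), every minimizer after these attacks has $\beta_1\le0$. The hardness thus does not depend on how the learner breaks ties.

### C. The best approximation ratio

Call a learner *smooth* if $\ell'$ is $\gamma$-Lipschitz and $\lambda_2>0$. Its condition number on a dataset is

$$\kappa=1+\gamma\|X\|^2/\lambda_2.$$

Algorithm 1 needs one convex minimization, and we state its guarantees for the exact minimizer. Its last step is used in Section III.

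> **Algorithm 1: Single-feature attack**
>
> 1. Fit the model without the first feature: $\beta^0=\arg\min_HL$.
> 2. Set $u^0=\ell'(X\beta^0-y)$ and $t=-e_1^\top X^\top u^0-\lambda_1$. If $t\le0$, no attack is needed.
> 3. *Insertion (classification):* return $x_0=-(t/a)e_1$.
> 4. *Modification:* return $\Delta=t\,u^0e_1^\top/\|u^0\|^2$.

We have $-te_1\in\partial L(\beta^0)$, which justifies step 2 by Lemma 1. Either attack adds $te_1$ to this subgradient. It therefore makes $\beta^0$ the learned model and succeeds. The next lemma bounds $t$ in terms of any other successful attack.

**Lemma 3.** *For a smooth learner, if $\beta\in H$, $s\ge0$ and $se_1-g\in\partial L_\zeta(\beta)$, then*

$$t\le\tfrac12\sqrt{\kappa+3}\,\|g\|+\sqrt{(\kappa-1)\gamma\lambda_2}\,\|\zeta\|.$$

*Proof.* Let $u=\ell'(X\beta-y+\zeta)$, $w=u-u^0$ and $h=\beta-\beta^0\in H$. The first coordinate of the hypothesis gives $e_1^\top X^\top u+\lambda_1+g_1\ge0$. Hence

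$$t\le|g_1|+\|X\|\,\|w\|.$$

Subtract the subgradient relations at $\beta$ and $\beta^0$, take the inner product with $h$, and use the monotonicity of $\partial\|\cdot\|_1$. This gives

$$w^\top Xh\le-\lambda_2\|h\|^2-g^\top h\le\|g_-\|^2/(4\lambda_2).$$

Since $\ell'$ is nondecreasing and $\gamma$-Lipschitz, $\|w\|^2\le\gamma w^\top(Xh+\zeta)$. It follows that $\|w\|\le\gamma\|\zeta\|+\frac12\sqrt{\gamma/\lambda_2}\,\|g_-\|$. Therefore

$$t\le|g_1|+\tfrac12\sqrt{\kappa-1}\,\|g_-\|+\sqrt{(\kappa-1)\gamma\lambda_2}\,\|\zeta\|.$$

Apply the Cauchy–Schwarz inequality to the first two terms. ∎

**Theorem 2.** *Fix a smooth classification learner.*

*(a) Algorithm 1 returns a successful point of norm at most $\frac{G}{2a}\sqrt{\kappa+3}\;\eta_{\rm ins}$.*

*(b) There is $c>0$ such that, for every sufficiently large $\kappa_0$, $\eta_{\rm ins}$ is NP-hard to approximate within $c\sqrt{\kappa_0}$ on datasets with $\kappa\le\kappa_0$ and $\|x_i\|\le1$.*

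*Both statements also hold for the least number of inserted points of norm at most one, with the bound in (a) rounded up.*

*Proof.* By Lemma 1(ii), a successful point $x_0$ gives the hypothesis of Lemma 3 with $\zeta=0$ and $\|g\|\le G\|x_0\|$. This proves (a). The proof of Theorem 1 gives the gap $cM$ on datasets with $\kappa\le CM^2$. Taking $M$ proportional to $\sqrt{\kappa_0}$ proves (b).

Any $k$ points in the unit ball change a subgradient by at most $Gk$, so both lower bounds on the budget carry over. The point of Algorithm 1 can be split into $\lceil t/a\rceil$ equal parts. In case (Y), use $k=\lceil\eta\rceil$ copies of $sv_-/k$, with $s$ again chosen by (2). ∎

## III. Attacking by modifying the feature matrix

Now the adversary replaces $X$ by $X+\Delta$. Let $\eta_{\rm one}$ be the infimum of $\|\Delta\|_F$ over successful $\Delta$ of rank at most one, which is the model of [1]. Let $\eta_{\rm all}$ be the infimum of the spectral norm over all successful $\Delta$. The optimum for any Schatten norm and any limit on the rank lies between $\eta_{\rm all}$ and $\eta_{\rm one}$, so the next theorem covers all these models.

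**Theorem 3.** *Fix any learner other than least squares, and any $\rho>1$. It is NP-hard to distinguish $\eta_{\rm one}\le\eta$ from $\eta_{\rm all}\ge\rho\eta$.*

*Proof.* Choose rationals $z_0$ and $\tau_0,c_1,C_1>0$ such that $\psi$ has constant sign and $c_1\le|\psi|\le C_1$ on $[z_0-\tau_0,z_0+\tau_0]$. For classification take $z_0=0$.

Take the dataset of Proposition 1, with $n$ rows and objective $L$. Let $U$ be a polynomially bounded integer that exceeds $L(0)+FB$ and all values of $|\psi|$ in (P). Append $n_0$ samples with zero features and response $-z_0$. Here $n_0$ is a perfect square of polynomial size with

$$n_0\ge L(0),\qquad \frac{fB}{c_1n_0}\le\tau_0,\qquad C_1\sqrt{n_0}\ge U\sqrt n+\frac{FB}{\min(\tau,\tau_0)}.$$

Set $\eta=f/(c_1\sqrt{n_0})$.

In case (Y), change every appended feature vector to $sv_-$. By (2), there are $|s|\le1/(c_1n_0)$ and $u_0\in\psi(z_0+sv^\top\beta)$ with $n_0su_0=-1$. The poisoned objective is coercive and has the subgradient $v_1e_1$ at $\beta$. So the attack succeeds. It has rank at most one and norm at most $\eta$.

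In case (N), let $\|\Delta\|\le F/(2C_1\sqrt{n_0})$, a budget of at least $cM\eta$. For $\beta\in H$ with $\|\beta\|\le B$ we have $\|\Delta\beta\|\le\min(\tau,\tau_0)$. Every subgradient of the poisoned objective therefore has the form

$$\hat v=v+\Delta^\top\begin{bmatrix}u\\u'\end{bmatrix},\qquad v\in\partial L_\zeta(\beta),\quad\|\zeta\|_\infty\le\tau.$$

Here $u$ and $u'$ are the subgradients of the losses of the original and appended samples, and $\|u'\|\le C_1\sqrt{n_0}$. If $\|u\|_\infty\le U$, then $\|\hat v-v\|\le F$.

Otherwise $|u_j|>U$ for some $j$. Put $t_i=((X+\Delta)\beta)_i$, so that $u_i\in\psi(t_i-y_i)$. By monotonicity and the choice of $U$, $|t_j|>1$ and $t_j$ has the sign of $u_j$. Thus $u_jt_j>U$. Convexity gives $u_it_i\ge-\ell(-y_i)$ for the other original samples. The appended samples contribute at least $-FB/2$ to $\hat v^\top\beta$, and the penalties contribute a nonnegative amount. Hence

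$$\hat v^\top\beta>U-L(0)-FB>0.$$

By Lemma 2 the attack fails. Choosing $M$ large completes the proof. ∎

For a smooth learner with $L(0)>0$, define the *relative residual*

$$\nu=\|u^0\|\big/\sqrt{2\gamma L(0)}.$$

For the squared loss this is $\|y-X\beta^0\|/\|y\|$. It is bounded away from zero unless the other features fit the responses almost perfectly.

**Theorem 4.** *Fix a smooth learner.*

*(a) If an attack is needed, Algorithm 1 returns a successful modification of one column with*

$$\|\Delta\|_F\le\frac{\sqrt{5\kappa-1}}{2\nu}\;\eta_{\rm all}.$$

*(b) If the learner is not least squares, there are $c,\nu_0>0$ such that, for every sufficiently large $\kappa_0$, Theorem 3 holds with $\rho=c\sqrt{\kappa_0}$ on datasets with $\kappa\le\kappa_0$ and $\nu\ge\nu_0$.*

*Proof.* Let $\Delta'$ be successful. Let $\beta$ minimize its poisoned objective on $H$, and put $u=\ell'((X+\Delta')\beta-y)$. By Lemma 1(ii), Lemma 3 applies with $g=\Delta'^\top u$ and $\zeta=\Delta'\beta$.

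A nonnegative function with $\gamma$-Lipschitz derivative satisfies $\ell'^2\le2\gamma\ell$. The poisoned objective at $\beta$ is at most its value at $0$, which is $L(0)$. Hence $\|u\|^2+\gamma\lambda_2\|\beta\|^2\le2\gamma L(0)$. Lemma 3 and the Cauchy–Schwarz inequality give

$$t\le\|\Delta'\|\sqrt{\tfrac{\kappa+3}{4}+\kappa-1}\,\sqrt{2\gamma L(0)}.$$

Since $\|\Delta\|_F=t/\|u^0\|$, this proves (a).

For (b), use the datasets with $\|X\|\le CM$ in the proof of Theorem 3. The appended samples do not change $\kappa$. After they are appended, $\|u^0\|^2\ge c_1^2n_0$ and the objective at $0$ is at most $(\ell(z_0)+1)n_0$. So $\nu$ is bounded below independently of $M$. Take $M$ proportional to $\sqrt{\kappa_0}$. ∎

## IV. Examples

### A. Logistic regression

Here $G=1$, $a=1/2$ and $\gamma=1/4$. One inserted point achieves the ratio $\sqrt{\kappa+3}$. If $\|x_i\|\le1$ and $\lambda_2=n\lambda$, this is at most $\sqrt{4+1/(4\lambda)}$, whatever the size and dimension of the data. If $\beta^0$ misclassifies a fraction $\pi$ of the samples, then $\nu^2\ge\pi/(2\ln2)$. Changing one column then achieves the ratio $O(\sqrt{\kappa/\pi})$.

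### B. Robust losses and the Lasso

The reduction needs only one nonzero value of the third difference $D$ defined in (4) below. With $\delta=1$, the following values can be checked by hand.

| Loss | $b_*$ | $r$ | $D(r,r,r)$ |
|---|---|---|---|
| Absolute value | 0 | 1 | $-4$ |
| Huber, threshold 1 | 0 | 2 | $-4$ |
| Hinge | 1 | 1 | $-2$ |
| $z^4$ | 0 | 1 | $192$ |
| $z^2/2$ | any | any | $0$ |

The Lasso has a quadratic loss, but minimizing out an $\ell_1$-penalized coefficient produces the Huber loss. This is the source of its hardness. Theorems 1 and 3 apply to the Lasso and the elastic net, and Theorem 4 applies to the elastic net.

## V. Conclusion

Among the learners considered here, only least squares admits an efficient optimal one-point attack, unless P = NP. For all the others, insertion and modification attacks are hard to approximate within any constant. In the smooth settings of Theorems 2 and 4, no polynomial-time algorithm improves the worst-case ratio of the single-feature attack by more than a constant factor.

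The lower bounds are worst-case statements in which the number of features grows. We have not determined the leading constants, the best ratio as $\nu\to0$, or the complexity on random data.

## Appendix A. Encoding parity equations in a loss

We use Håstad's theorem [2] in the following form. For every $\varepsilon>0$, a polynomial-time algorithm maps a 3-CNF formula to $q$ equations $s_is_js_k=\chi_e$ over $\{\pm1\}$, each in three distinct variables. If the formula is satisfiable, some assignment satisfies at least $(1-\varepsilon)q$ equations. Otherwise none satisfies more than $(\frac12+\varepsilon)q$.

**Lemma 4.** *Let $\ell$ be convex and not a polynomial of degree at most two. There is a constant $C$ such that, for every $R\ge1$, there are $\tau_R\in(0,1]$ and a polynomial-time algorithm mapping a formula to rational $A\in\mathbb R^{N\times d}$ and $b,\alpha\in\mathbb R^N$ with the following properties.*

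*The number $N\ge2d$ is a perfect square and can be made to exceed any given constant. We have $\|A\|,\|b\|_\infty,\|\alpha\|_\infty\le C$, and the rows of $A$ have norm at most $1/2$.*

*Call $u$ admissible for $\phi$ if $u\in\psi(A\phi+b+\zeta)$ for some $\|\zeta\|_\infty\le\tau_R$. Every admissible $u$ satisfies $u^\top A\phi\ge-C\sqrt N\|\phi\|$. Moreover:*

*(a) If the formula is satisfiable, there is $\phi$ with $\|\phi\|\le C\sqrt N$ for which every admissible $u$ has $\|u\|_\infty\le C$ and $\alpha^\top u\ge N$.*

*(b) If it is unsatisfiable, $\|\phi\|\le R\sqrt N$, $u$ is admissible for $\phi$, and $u^\top A\phi\le R^2N$, then $\alpha^\top u\le-N$.*

*Proof.* **Smoothing.** For rational $\delta\in(0,1]$ let

$$\bar\psi(z)=\frac{\ell(z+\delta)-\ell(z-\delta)}{2\delta},$$

the average of $\psi$ on $[z-\delta,z+\delta]$. It is nondecreasing and locally Lipschitz.

Divide $[-\delta,\delta]$ into $K$ equal cells with midpoints $o_1,\dots,o_K$. A *$K$-bundle at $b'$* consists of $K$ equal rows with offsets $b'+o_k$. Suppose $u_k\in\psi(z+o_k+\zeta_k)$ and $|\zeta_k|\le\delta/K$. Then $u_k$ lies between the averages of $\psi(z+\cdot)$ over the cells of the same length on either side of the $k$th. Hence

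$$\bar\psi(z-2\delta/K)\le\frac1K\sum_ku_k\le\bar\psi(z+2\delta/K). \tag{3}$$

**The third difference.** For a rational $b_*$ define

$$D(z_1,z_2,z_3)=\sum_{s\in\{\pm1\}^3}s_1s_2s_3\,\bar\psi(b_*+s_1z_1+s_2z_2+s_3z_3). \tag{4}$$

This function is continuous, symmetric, and odd in each argument.

We claim that $D(r,r,r)\ne0$ for some rationals $\delta$, $b_*$ and $r>0$. Otherwise all third differences of $\bar\psi$ vanish on each lattice $2^{-k}\mathbb Z$. By continuity $\bar\psi$ is then a polynomial of degree at most two, and by monotonicity it is affine. Letting $\delta\to0$ shows that $\psi$ is affine almost everywhere, contrary to the assumption on $\ell$.

Fix such $\delta,b_*,r$, and a rational $b_\circ$ with $\bar\psi(b_\circ)\ne0$. Choose rationals $\theta,\theta_\circ$ with

$$\theta D(r,r,r)\in[9,10],\qquad\theta_\circ\bar\psi(b_\circ)\in[-5,-4].$$

None of these constants depends on $R$.

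**Construction.** Below we choose $T\ge r$, depending only on $\ell$ and $R$. We then choose a perfect square $K\ge49$, and finally $\varepsilon\le1/10$.

Take Håstad's system and repeat its equations equally often so that $q$ is a large perfect square. Let it have $d$ variables, the $j$th occurring in $q_j\ge1$ equations. Choose rationals $w_j>0$ with $1\le Kq_jw_j^2\le4$. Put $\xi_j=w_j\phi_j$, and let $\xi_e\in\mathbb R^3$ collect the variables of equation $e$. Each equation receives nine $K$-bundles:

- for each $s\in\{\pm1\}^3$, a bundle at $b_*$ with $(A\phi)_i=s^\top\xi_e$ and $\alpha_i=9\theta\chi_es_1s_2s_3$;
- a bundle of zero rows at $b_\circ$ with $\alpha_i=9\theta_\circ$.

Thus $N=9Kq$, and

$$\|A\phi\|^2=8K\sum_e\|\xi_e\|^2\le32\|\phi\|^2. \tag{5}$$

Each row has squared norm at most $12/K$. So the stated bounds on $A,b,\alpha$ hold. With $z=A\phi$, monotonicity of $\psi$ gives $u_iz_i\ge-C|z_i|$. Summing gives $u^\top A\phi\ge-C\sqrt N\|\phi\|$.

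Set $\tau_R=\delta/K$. By (3), we can choose $K$ so large that every equation with $\|\xi_e\|_\infty\le T$ satisfies

$$\Big|\frac1{9K}\sum_{i\in e}\alpha_iu_i-\theta\chi_eD(\xi_e)-\theta_\circ\bar\psi(b_\circ)\Big|\le\frac12. \tag{6}$$

**Proof of (a).** Let $\xi$ be $r$ times a good assignment. Then $\|\phi\|^2\le r^2K\sum_jq_j\le r^2N$. All arguments of $\psi$ are bounded by a constant independent of $R$. By (6) and the oddness of $D$,

$$\alpha^\top u/N\ge9(1-2\varepsilon)-5-\tfrac12\ge1.$$

**Proof of (b).** Call $e$ *large* if $\|\xi_e\|_\infty>T$. By (5), at most a fraction $36R^2/T^2$ of the equations are large. From $u_iz_i\ge-C|z_i|$ we get

$$\sum_i|u_i||z_i|\le u^\top z+2C\|z\|_1\le CR^2N.$$

For any $T_1$, the rows with $|z_i|>T_1$ therefore have $\sum|u_i|\le CR^2N/T_1$. On the other rows, $|u_i|$ is at most a number $C(T_1)$. So the rows of large equations satisfy

$$\sum|\alpha_iu_i|\le CR^2\big(1/T_1+C(T_1)/T^2\big)N.$$

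Choose $T_1$ and then $T$ so that this is at most $N/2$ and at most $q/4$ equations are large. These choices do not involve $K$ or $\varepsilon$. With (6), we obtain

$$\frac{\alpha^\top u}{N}\le\frac12+\frac12-3+\frac1q\sum_{e\text{ not large}}\theta\chi_eD(\xi_e). \tag{7}$$

It remains to bound the last term by $1$. Let $P(s)=\frac1q\sum_e\chi_es_is_js_k$. This polynomial is odd and multilinear, so $|P|\le2\varepsilon$ on $[-1,1]^d$. Its symmetric trilinear form is

$$\tilde P(p,p',p'')=\frac1{48}\sum_{s\in\{\pm1\}^3}s_1s_2s_3\,P(s_1p+s_2p'+s_3p'').$$

Hence $|\tilde P|\le9\varepsilon$ when all three arguments lie in $[-1,1]^d$.

Choose levels $0<t_1<\dots<t_J\le T$ so fine that rounding the coordinates of a point of $[-T,T]^3$ toward zero, to values in $\{0,\pm t_1,\dots,\pm t_J\}$, changes $\theta D$ by at most $1/2$. Let $\tilde\xi_j$ be the rounded value of $\xi_j$ if $|\xi_j|\le T$, and $0$ otherwise. Then $D(\tilde\xi_e)=0$ for every large $e$.

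Write $\tilde\xi=\sum_kt_kp^{(k)}$, where the vectors $p^{(k)}\in\{0,\pm1\}^d$ have disjoint supports. Since $D$ is symmetric and odd in each argument,

$$\frac1q\sum_e\chi_eD(\tilde\xi_e)=\sum_{k,k',k''}D(t_k,t_{k'},t_{k''})\,\tilde P\big(p^{(k)},p^{(k')},p^{(k'')}\big).$$

The right side has magnitude at most $9\varepsilon J^3\max_{[-T,T]^3}|D|$. Choose $\varepsilon$ so that this is at most $1/(2|\theta|)$. The last term of (7) is then at most $1$. ∎

## Appendix B. Proof of Proposition 1

In each case we set $R=C_0M$, where $C_0$ is a large integer depending only on the learner. We take $N$ large in terms of $M$. Property (P) can be read off from the constructions.

### A. Regression with a non-quadratic loss

Take $A,b,\alpha$ from Lemma 4, and let $A_i$ be the $i$th row of $A$. For a scale $S\ge1$, use the samples

$$x_i=S\big(M\alpha_i/\sqrt N,\ A_i\big),\qquad y_i=-b_i.$$

Set $B=R\sqrt N/S$ and $F=SM\sqrt N/2$. At $\beta=(0,\phi/S)$, every $v\in\partial L_\zeta(\beta)$ with $\|\zeta\|_\infty\le\tau_R$ has the form

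$$v_1=SM\alpha^\top u/\sqrt N+\lambda_1\sigma_1,\qquad v_-=\big(0,\ S(A^\top u+p)\big).$$

Here $u$ is admissible, $|\sigma_1|\le1$, and $p$ comes from the penalties and from any samples added below. For $\|\phi\|\le R\sqrt N$ we need

$$\|p\|\le C(\|\phi\|+\sqrt N),\qquad p^\top\phi\ge c\|\phi\|^2-C\sqrt N\|\phi\|. \tag{8}$$

If $\lambda_2>0$, take $S=1$ and $\tau=\tau_R$. The penalties give (8), and $\|X\|\le CM$.

For arbitrary $\lambda_2\ge0$, take instead $S=4R\sqrt N$, so that $B=1/4$. We imitate a ridge penalty by extra samples. Since $\psi$ is not constant, there is a rational $b'$ such that the right derivative of $\ell$ is larger at $b'+\delta/2$ than at $b'-\delta/2$. The slope of $\bar\psi$ on $[b'-\delta/2,b'+\delta/2]$ then lies between two positive constants.

Let $W=\lceil2R\sqrt N/\delta\rceil+4$ and $\tau=\min(\tau_R,\delta/W)$. For each $j$ and each sign, add $W$ copies of a $W$-bundle at $b'$ whose rows give $x^\top\beta=\pm\phi_j/W$. By (3), their contribution to $p_j$ is

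$$W\big[\bar\psi(b'+\phi_j/W)-\bar\psi(b'-\phi_j/W)\big]+O(1)=k_j\phi_j+O(1),$$

where $c\le k_j\le C$. This gives (8), and adding the penalties preserves it. The feature vectors positively span $\mathbb R^m$, because $\alpha$ has entries of both signs. As $\ell\ge0$ tends to infinity in at least one direction, $L$ is coercive.

In both versions, (Y) follows from Lemma 4(a) with $\sigma_1=0$ and $f=CS\sqrt N$. For (N1), Lemma 4 and (8) give, when $\|\phi\|=R\sqrt N$,

$$v^\top\beta=u^\top A\phi+p^\top\phi\ge(cR-C)RN>MRN/2=FB.$$

For (N2), if $\|v_-\|\le F$ then $u^\top A\phi\le FB+CRN\le R^2N$. Lemma 4(b) gives $v_1\le-SM\sqrt N+\lambda_1<-F$.

### B. The Lasso and the elastic net

Now $\ell(z)=z^2/2$ and $\lambda_1>0$. Apply Lemma 4, with $2R$ in place of $R$, to the Huber loss. Its derivative is $\operatorname{clip}(z)=\max(-1,\min(1,z))$. Replace $A$ by $[A,-A]$, so that the vector in part (a) may be taken nonnegative. Part (b) still applies when $\|\phi\|\le R\sqrt N$. Its condition on $u^\top A\phi$ is automatic, since $\|u\|_\infty\le1$.

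For $S\ge1$ let $\lambda=\lambda_2/S^2$. Consider first the following objective in $\beta=(\beta_1,\phi,\omega)$, where $\omega\in\mathbb R^N$:

$$\tilde L=\tfrac12\Big\|\tfrac{M}{\sqrt N}\beta_1\alpha+A\phi+b-M\omega\Big\|^2+\tfrac12\|\phi-M\mathbf 1\|^2+M\|\beta\|_1+\tfrac\lambda2\|\beta\|^2.$$

Take $B=R\sqrt N$, $\tau=1/M$ and $F=c_0M\sqrt N$, where $c_0\le1/4$ is a small rational constant. Let $\zeta,\zeta'$ be the disturbances of the two blocks of samples. Put $z=A\phi+b$ and $u=z+\zeta-M\omega$. On $H$ the subgradients are

$$\begin{aligned}v_1&=M\alpha^\top u/\sqrt N+M\sigma_1,\\ v_\phi&=A^\top u+(1+\lambda)\phi+\zeta'+M(\sigma_\phi-\mathbf 1),\\ v_\omega&=-Mu+M\sigma_\omega+\lambda\omega,\end{aligned}$$

where $\sigma\in\partial\|\beta\|_1$. Taking the inner product with $\beta$ gives

$$v^\top\beta\ge\tfrac12\|A\phi-M\omega\|^2+\tfrac12\|\phi\|^2-CN\ge c\|\beta\|^2-CN.$$

This proves (N1) for large $C_0$.

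The formula for $v_\omega$ says that

$$z':=z+\zeta+v_\omega/M=\sigma_\omega+(M+\lambda/M)\omega.$$

So $\sigma_\omega=\operatorname{clip}(z')$ and $\|\omega\|\le\|z'\|/M$. If $\|\phi\|\le B$ and $\|v_\omega\|\le F$, then $\|z'\|\le CM\sqrt N$, and

$$\|u-\operatorname{clip}(z)\|\le\|\zeta\|+\frac{2\|v_\omega\|}{M}+\frac{\lambda\|z'\|}{M^2}\le\Big(2c_0+\frac CM\Big)\sqrt N.$$

For small $c_0$ and large $M$, it follows that $|\alpha^\top u-\alpha^\top\operatorname{clip}(z)|\le N/2$. In the unsatisfiable case this gives $v_1\le-M\sqrt N/2+M<-F$, which is (N2).

For (Y), take $\phi\ge0$ from part (a), and let $\omega$ minimize $\tilde L(0,\phi,\cdot)$, so that $v_\omega=0$. Choose $\sigma_\phi=\mathbf 1$ and $\sigma_1=0$. Then $v_1>0$, $\|\beta\|\le C\sqrt N\le B$, and $\|v_-\|\le C\sqrt N=:f$.

Finally, multiply the features by $S$ and the responses by $\mu=\lambda_1/(MS)$. The objective (1) of the new data satisfies $L(\mu\beta/S)=\mu^2\tilde L(\beta)$. Thus (Y) and (N) persist, with $f$ and $F$ multiplied by $\lambda_1/M$, $B$ by $\mu/S$, and $\tau$ by $\mu$. The choice $S=1$ gives $\|X\|\le CM$. A polynomially large $S$ gives $B\le1/4$.

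### C. Classification

There are no responses to supply the offsets $b$. We supply them through one extra coefficient $\omega$, which is held near $N$. This coefficient also gives the sign condition in (Y). Some such condition is needed, because an inserted point cannot cancel an arbitrary gradient [15].

Take $A,b,\alpha$ from Lemma 4. Choose a constant $\tau_1\in(0,1/2]$ with $\tau_1\|b\|_\infty\le\tau_R/2$. Since $\ell$ is differentiable at $0$, there are rationals $\tilde a\in[a/2,2a]$ and $0<\tau\le\tau_R/2$ such that

$$|\psi+\tilde a|\le\tilde a\tau_1/2\quad\text{on }[-2\tau,2\tau]. \tag{9}$$

Let $\beta=(\beta_1,\phi,\omega)$ and $E=\lambda_2N/\tilde a$. Use the feature vectors $(M\alpha_i/\sqrt N,\ A_i,\ b_i/N)$, together with $n_1$ copies of $(0,0,E/n_1)$. On $H$ the subgradients of $L_\zeta$ are

$$v_1=M\alpha^\top u/\sqrt N,\qquad v_\phi=A^\top u+\lambda_2\phi,\qquad v_\omega=b^\top u/N+E\bar u+\lambda_2\omega.$$

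Here $u\in\psi(A\phi+b\omega/N+\zeta)$, and $\bar u$ is the mean subgradient of the losses of the copies.

Since $|\psi|\le G$, we have $\|v_--\lambda_2\beta\|\le CN$. Set $F=M\sqrt N/2\le N$ and $B=C_2N$, with $C_2$ a large constant. Then (N1) holds. Take $n_1=\lceil E^2+EB/\tau\rceil$. This gives $\|X\|\le CM$ and, for large $N$, $\|x_i\|\le1$.

Suppose $\|\beta\|\le B$ and $|v_\omega|\le F$. The arguments of the copies lie in $[-2\tau,2\tau]$, so (9) gives

$$\Big|\frac\omega N-1\Big|\le\frac{\tau_1}2+\frac{F+C}{\lambda_2N}\le\tau_1. \tag{10}$$

Hence $u$ is admissible for $\phi$. If $\|v_-\|\le F$, then also $\|\phi\|\le(F+C\sqrt N)/\lambda_2\le R\sqrt N$ and $u^\top A\phi\le CRN\le R^2N$. In the unsatisfiable case Lemma 4(b) gives $v_1\le-M\sqrt N<-F$, which is (N2).

For (Y), take $\phi$ from Lemma 4(a), and let $\omega$ minimize $L(0,\phi,\omega)+\sqrt N\omega$. Some subgradient then has $v_\omega=-\sqrt N$. This forces $|\omega|\le CN$, so $\|\beta\|\le B$ and (10) applies. Thus $u$ is admissible, $v_1>0$ and $\|v_-\|\le C\sqrt N=:f$. Finally,

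$$v^\top\beta\le CN-N^{3/2}/2\le0$$

for large $N$. ∎
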